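\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proofidea}{\par\noindent\emph{Proof idea:}}{\qed\par\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\snull}{s_{null}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Mixing Time Analysis of Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast an episodic learning process approaches its steady state when a self-looping null state is placed between episodes. Huang (2020) proved that perturbed episodic learning processes converge, and left the rate open. Assuming only a finite mean episode length $\E[T]$, we give upper and lower bounds on the distance to the steady state at every time. Their constants depend only on the fraction of null steps, and they identify $\E[T^2]/\E[T]$ as the time scale of convergence. For tasks with time-out bound $H$, under Huang's choice of self-loop probability, we find the exact worst-case rate. The largest possible distance at time $t$ is within absolute constant factors of $r_H^{-t}$, where $r_H$ is the smallest modulus of a root $z\neq1$ of $z^H+(H-1)z-H$, and $H\log r_H\to1.532\ldots$. For every $H\ge2$, constant length $H$ is the unique slowest episode-length distribution. The bounds also control the finite-time bias of the steady-state policy gradient estimator.
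\end{abstract}

\section{Introduction}

An agent in episodic reinforcement learning (RL) repeats one task indefinitely, and often updates its policy from the states seen during a short window of time. Such an update is justified when these states follow the on-policy distribution. Huang~\cite{huang} showed that this holds in the limit. Every policy in an episodic learning process has a unique stationary distribution, and the marginal distribution converges once episodes are randomly delayed by a null state (\cite{huang}, Theorems 1--3).

These theorems do not say how long to wait. To shorten the wait, \cite{huang} introduced \emph{recursive perturbation}, in which the null state loops to itself with probability $\epsilon$, and recommended $\epsilon=1-1/\E[T]$. In experiments this gave convergence within three times the average episode length (AEL). One of the experiments used a round-robin environment of constant episode length, chosen as a presumed worst case. Mixing time analysis was left as future work.

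This paper provides that analysis. For every policy with finite mean episode length and every $\epsilon$, we bound the distance to the steady state at all times in terms of the \emph{size-biased} episode length (Section~\ref{sec:general}). The constants do not depend on the environment, the policy, or the episode-length distribution, other than through the fraction of null steps. We then prove that the round-robin environment is the worst case under any time-out bound, and compute the worst-case distance at every time up to an absolute constant factor (Section~\ref{sec:worst}).

Conceptually, the results show that AEL is the wrong unit of time in general, and that recursive perturbation is optimal up to constants in a cumulative sense (Section~\ref{sec:concept}). Algorithmically, they give finite-time bias bounds for policy gradients and quantify the cost of perturbing less (Section~\ref{sec:algo}). Section~\ref{sec:discuss} compares them with known rates in renewal theory.

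\section{Preliminaries}

\textbf{Episodic learning process.}
We use the model of \cite{huang} and fix an arbitrary policy. This gives a Markov chain on a countable set $\St$ with a set $\St_\perp$ of terminal states. The chain starts in $\St_\perp$, and all terminal states have the same transition law. The episode length $T=\min\{t\ge1:s_t\in\St_\perp\}$ has finite mean $m$. Let $\nu_k(s)=\P[s_k=s,\,T\ge k]$ for $k\geq 1$. The unique stationary distribution is $\rho=\frac1m\sum_{k\ge1}\nu_k$ (\cite{huang}, Theorems 1 and 4).

We call the process \emph{clocked} if the $\nu_k$ have disjoint supports, that is, if the state reveals the step count within the episode. Every law of $T$ is realized by a clocked process, whose state is the step count together with a termination flag. The \emph{round-robin} process of length $H$ is the clocked process that cycles through $1,\dots,H$, with $H$ terminal.

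The \emph{size-biased episode length} $T^*$ has law
\[
w_n=\P[T^*=n]=n\,\P[T=n]/m .
\]
It is the length of the episode that contains a step drawn from the steady state.

\textbf{Recursive perturbation.}
Fix $\epsilon\in(0,1)$, put $q=1-\epsilon$, and add a state $\snull$. From $\snull$ or a terminal state, the perturbed chain moves to $\snull$ with probability $\epsilon$ and takes the first step of a new episode with probability $q$. Other transitions are unchanged. An episode is preceded by $\epsilon/q$ null steps on average, so the stationary distribution is
\[
\rho^+=\eta\,\mathbf 1_{\snull}+(1-\eta)\rho,\qquad \eta=\frac{\epsilon}{\epsilon+qm}.
\]
We call $\eta$ the \emph{null fraction}. The choice $\epsilon=1-1/m$ gives $\frac13\le\eta<\frac12$ when $m\ge2$. With $\rho^{+(t)}$ the law of the perturbed chain at time $t\ge1$, we study the total variation distance
\[
d(t)=\tfrac12\sum_s\big|\rho^{+(t)}(s)-\rho^+(s)\big| .
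\]

\textbf{Power series.}
For $g(z)=\sum_{k\geq 0} g_kz^k$ and $r\ge1$, let $\|g\|_r=\sum_k|g_k|r^k$. This norm is submultiplicative. Define
\begin{equation}\label{eq:D}
F_n(z)=\frac{1+z+\dots+z^{n-1}}n,\qquad
D(z)=\eta+(1-\eta)\sum_nw_nF_n(z)=\sum_{j\ge0}h_jz^j .
\end{equation}
Thus $h_j=\eta\mathbf 1_{j=0}+(1-\eta)\P[T>j]/m$ is a nonincreasing probability sequence.

\section{Episodic learning process mixes on the size-biased time scale}
\label{sec:general}

We first reduce the problem to the law of $T$. Set $e_t=-1$ for $t<0$, and define $e_t$ for $t\ge0$ and $\Delta(t)$ for $t\ge1$ by
\begin{equation}\label{eq:e}
\sum_{t\ge0}e_tz^t=\frac{1/D(z)-1}{1-z},\qquad
\Delta(t)=\frac12\sum_{j\ge0}h_j|e_{t-1-j}| .
\end{equation}

\begin{lemma}\label{lem:reduce}
(Clocked processes are the hardest.) For all $t\geq 1$ we have $d(t)\le\Delta(t)$, with equality for clocked processes. Moreover, $\Delta$ is nonincreasing and at most $1$.
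\end{lemma}
\begin{proofidea}
Decompose the marginal distribution according to the time at which the current episode began. See \ref{app:reduce}.
\end{proofidea}

We therefore need to invert $D$ with estimates that hold for every law of $T$.

\begin{lemma}\label{lem:modulus}
(The null fraction keeps $D$ away from zero.) $|D(z)|\ge\eta^2/5$ for all $|z|\le1$.
\end{lemma}
\begin{proofidea}
After a common rotation, all the values $F_n(e^{i\theta})$ lie in one convex region bounded by a parabola and a half-line. Their mixtures lie there too. See \ref{app:modulus}.
\end{proofidea}

\begin{lemma}\label{lem:invert}
(Inversion under a monotone majorant.) Suppose $|g_k|\le b_k$ for $k\ge1$, where $b_k$ is nonincreasing and $\sum_{k\ge1}b_k\le2$. If $|g|\ge\beta$ on the closed unit disc and $0<\beta\le1$, then $\|1/g\|_1\le29/\beta^2$.
\end{lemma}
\begin{proofidea}
Apply Parseval's identity to $(1/g)'=-g'/g^2$ on dyadic blocks. This is a classical technique for Beurling's algebra~\cite{beurling}. A proof is included in \ref{app:invert}.
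\end{proofidea}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for every episodic learning process, every policy, every $\epsilon\in(0,1)$ and every $t\ge1$,
\begin{equation}\label{eq:main}
(1-\eta)\,\E\Big[\Big(1-\frac t{T^*}\Big)_+\Big]\ \le\ \Delta(t)\ \le\ \frac C{\eta^8}\,\E\Big[\exp\Big(-\frac{\eta^2\,t}{160\,T^*}\Big)\Big].
\end{equation}
If $\E[e^{T^*/L}]\le2$ for some $L>0$, then also $\Delta(t)\le C\eta^{-4}\exp\big(-\eta^2t/(10L)\big)$.
\end{theorem}
\begin{proofidea}
The lower bound is the stationary mass of step counts that cannot be reached by time $t$. For the upper bound, truncate $T^*$ at dyadic levels. Lemmas~\ref{lem:modulus} and~\ref{lem:invert} give exponential decay for the inverse of each truncation, on the time scale of its level. We then add the levels one at a time. See \ref{app:general}.
\end{proofidea}

The right side of \eqref{eq:main} tends to zero by dominated convergence. So Theorem~\ref{thm:general} gives a rate for recursive perturbation under exactly the hypothesis of \cite{huang}.

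\section{The round-robin process is the slowest}
\label{sec:worst}

Now suppose the task has a time-out bound, $T\le H$, and that $\epsilon\ge1-1/m$. This includes the choice of \cite{huang}, as well as the policy-independent choice $\epsilon=1-1/H$. Let
\[
B_n(z)=1+\frac{z+\dots+z^{n-1}}{n},\qquad\text{so that}\qquad n(z-1)B_n(z)=z^n+(n-1)z-n ,
\]
and let $r_H$ be the smallest modulus of a zero of $B_H$. We have $D=B/B(1)$, where
\begin{equation}\label{eq:B}
B(z)=1+q\sum_{j\ge1}\P[T>j]z^j=(1-qm)B_1(z)+qm\sum_{n\le H}w_nB_n(z).
\end{equation}
Since $qm\le1$, this is a convex combination of $B_1,\dots,B_H$. In general, averaging polynomials can create zeros in a disc where none of them vanishes. The next lemma excludes this for the disc that matters.

Let $\kappa=1.532\ldots$ be the real part of the unique solution of $e^u+u=1$ with $\pi<\Im u<2\pi$.

\begin{lemma}\label{lem:zeros}
(Mixing lengths moves the nearest zero outward.) Let $H\ge2$. A convex combination of $B_1,\dots,B_H$ other than $B_H$ has no zero in $|z|\le r_H$. Moreover, $r_H\geq e^{1/H}$, $r_H^{H-1}<7$, and $H\log r_H\to\kappa$ as $H\to\infty$.
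\end{lemma}
\begin{proofidea}
We locate a zero $z_*$ of $B_H$. At every point of the circle $|z|=|z_*|$ other than $z_*$ and $\bar z_*$, we show that $B_1(z),\dots,B_H(z)$ lie in a common open half-plane. The argument principle then clears the whole disc. See \ref{app:zeros}.
\end{proofidea}

\begin{theorem}\label{thm:worst}
There is an absolute constant $C$ such that the following hold for every $H\ge2$.
\begin{enumerate}
\item For every episodic learning process and policy with $T\le H$, and every $\epsilon\in(0,1)$ with $\epsilon\ge1-1/m$,
\[
d(t)\le C\,r_H^{-t}\qquad\text{for all }t\ge1 .
\]
\item The round-robin process of length $H$ with $\epsilon=1-1/H$ has $d(t)\ge r_H^{-t}/14$ for all $t\ge1$.
\item In part 1, $\limsup_td(t)^{1/t}<1/r_H$ unless $T\equiv H$ and $\epsilon=1-1/H$.
\end{enumerate}
\end{theorem}
\begin{proofidea}
Lemma~\ref{lem:zeros} gives the exponent. To avoid losing a factor that grows with $t$ or $H$, we move a contour slightly beyond radius $r_H$ and show that the poles crossed have bounded residues. Part 2 uses an explicit eigenfunction. See \ref{app:worst}.
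\end{proofidea}

In particular, the worst-case time to reach distance $\alpha\in(0,1)$ is $\log(1/\alpha)/\log r_H+O(H)$, uniformly in $\alpha$ and $H$. Here $1/\log r_H\sim H/\kappa\approx0.653H$.

\section{Conceptual implications}
\label{sec:concept}

Theorem~\ref{thm:general} determines every polynomially weighted cumulative error up to constants.

\begin{corollary}\label{cor:moments}
For every clocked process and every $p>0$,
\[
1+\sum_{t\ge1}t^{p-1}d(t)\ \asymp\ \frac{\E[T^{p+1}]}{\E[T]},
\]
with constants depending only on $p$ and $\eta$. The upper bound holds for all episodic learning processes.
\end{corollary}
\begin{proof}
Sum \eqref{eq:main} over $t$. Use $\sum_{t\ge1}t^{p-1}e^{-at}\le C_pa^{-p}$ for $0<a\le1$, and $1+\sum_{t\geq 1}t^{p-1}(1-t/n)_+\ge c_pn^p$ for $n\ge1$. Finally, $\E[(T^*)^p]=\E[T^{p+1}]/m$.
\end{proof}

No other way of inserting null steps does substantially better. Consider any such rule in a clocked process, even one that is adaptive and knows the environment. At time $t$ the step count is at most $t$, while $\rho$ gives mass $\E[(T-t)_+]/m=\E[(1-t/T^*)_+]$ to larger counts. So the law of $s_t$, given that it is not null, is at least this far from $\rho$. Under recursive perturbation the same conditional distance is at most $d(t)/(1-\eta)$, by \eqref{eq:cond} below. Hence, on each clocked process, recursive perturbation minimizes the cumulative error of Corollary~\ref{cor:moments} for non-null samples, up to a factor depending only on $p$ and $\eta$.

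The same bound shows that no fixed multiple of the AEL suffices in general. Let $T=H$ with probability $1/(H-1)$ and $T=1$ otherwise. Then the AEL is $2$, but $\E[(1-t/T^*)_+]=\frac{H-t}{2(H-1)}>\frac14$ for all $1\le t\le H/2$.

When episodes have constant length, as in the HalfCheetah and round-robin experiments of \cite{huang}, the AEL equals $H$. Theorem~\ref{thm:worst} then explains why the observed number of AELs did not grow with $H$: the factor $r_H^{-3H}$ tends to $e^{-3\kappa}\approx0.01$.

\section{Algorithmic implications}
\label{sec:algo}

\subsection{Policy gradient}

Let $m>1$, let $A=\St\setminus\St_\perp$, and let $f(s)=\E_{a\sim\pi_\theta(s)}[Q_\theta(s,a)\nabla_\theta\log\pi_\theta(s,a)]$, where $Q_\theta$ is the undiscounted episodic value function. The steady-state policy gradient theorem (\cite{huang}, Theorem 5) writes the gradient of the expected episode return as $\nabla J_{epi}=(m-1)\E_\rho[f\mid A]$. We bound the bias from sampling at a finite time.

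\begin{corollary}
If $\|f\|\le G$ on $A$, then in the perturbed process, for all $t\geq 1$,
\[
\big\|(m-1)\,\E[f(s_t)\mid s_t\in A]-\nabla J_{epi}\big\|\le\frac{2Gm}{1-\eta}\,d(t).
\]
\end{corollary}
\begin{proof}
For distributions $P,P'$ charging $A$, let $p=\max(P(A),P'(A))$. Their conditional laws on $A$ have overlap at least $p^{-1}\sum_{s\in A}\min(P(s),P'(s))\ge1-\|P-P'\|_{TV}/p$. Hence
\begin{equation}\label{eq:cond}
\|P(\cdot\mid A)-P'(\cdot\mid A)\|_{TV}\le\|P-P'\|_{TV}/P'(A).
\end{equation}
Apply this with $P=\rho^{+(t)}$ and $P'=\rho^+$, for which $\rho^+(A)=(1-\eta)(m-1)/m$.
\end{proof}

\subsection{Amount of perturbation}

A smaller null fraction wastes fewer samples. For $T\le H$, Theorem~\ref{thm:general} with $L=H/\log2$ gives distance $\alpha\le\frac12$ after $O\big(H\eta^{-2}\log\frac1{\eta\alpha}\big)$ steps. The factor $\eta^{-2}$ is necessary. The one-step perturbation used in the convergence theorem of \cite{huang}, which inserts at most one null step per episode, can be far slower.

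\begin{proposition}\label{prop:slow}
There is an absolute $c>0$ such that the round-robin process of length $H\ge20$ is at distance at least $\frac12$ from its perturbed steady state
\begin{enumerate}
\item for all $t\le cH/\eta^2$, under recursive perturbation with $1/H\le\eta\le1/100$;
\item for all $t\le cH^3$, under one-step perturbation with any $\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proofidea}
The step count stays predictable until the accumulated delay has standard deviation of order $H$. See \ref{app:slow}.
\end{proofidea}

\section{Discussions}
\label{sec:discuss}

The model, recursive perturbation, and the suggestion of round-robin as a worst case are due to Huang~\cite{huang}. Lemma~\ref{lem:reduce} is the standard last-exit decomposition. It places the problem in discrete renewal theory, where convergence rates have a long history.

Quantitative forms of Kendall's theorem, due to Baxendale~\cite{baxendale} and improved by Bednorz~\cite{bednorz}, give geometric rates when $T$ has an exponential moment. They bound the function corresponding to $D$ from below on the unit circle and then enlarge the radius, a step we also use. Applied to the round-robin process with $\epsilon=1-1/H$, Theorem 2.8 of \cite{bednorz} already gives an exponent of the right order, about $1.01/H$ for large $H$. Theorem~\ref{thm:worst} gives the optimal exponent, about $1.53/H$, for all length distributions at once and with one prefactor. Berenhaut and Lund~\cite{berenhaut} derive rates from hazard rates and bound the best possible rate for finitely supported lifetimes. Computable coupling bounds in continuous time appear in \cite{bardet,zverkina}. That moments of $T$ yield polynomial rates is classical~\cite{pitman}. What Theorem~\ref{thm:general} and Corollary~\ref{cor:moments} add is a two-sided comparison with constants that are uniform over all laws of $T$. Lemma~\ref{lem:invert} is an instance of norm-controlled inversion~\cite{nikolski}, and we claim no novelty for its method.

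The continuous-time analogue of recursive perturbation is the Poisson process with dead time~\cite{deger}. For a constant dead time its eigenvalues are known in terms of the Lambert function~\cite{pietras}, and $\kappa$ comes from that formula. To our knowledge, the extremality of constant length in Lemma~\ref{lem:zeros} is new. A result in a similar spirit, for the different question of stability of delay equations with a given mean delay, is in \cite{bernard}.

Two constants are left unoptimized. The constant $C$ in Theorem~\ref{thm:worst} comes from a compactness argument, so that theorem does not certify a numerical value of $d(3H)$. We also do not claim that the prefactor $\eta^{-8}$ in Theorem~\ref{thm:general} is sharp.

\appendix
\section{Complete Proofs}

\subsection{Lemma \ref{lem:reduce}}\label{app:reduce}
\begin{proof}
Let $a_t$ be the probability that the perturbed chain is terminal or null at time $t$, with $a_t=0$ for $t<0$. If it is neither, it is at some step $j\ge1$ of an episode longer than $j$. Hence
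\[
a_t+q\sum_{j\ge1}\P[T>j]\,a_{t-j}=1\qquad(t\ge0).
\]
With $u_t=(\epsilon+qm)a_t$ this reads $\sum_jh_ju_{t-j}=1$. So $\sum_t u_tz^t=1/((1-z)D(z))$, and $e_t=u_t-1$ for all integers $t$. For $t\ge1$ we have $\rho^{+(t)}=\epsilon a_{t-1}\mathbf 1_{\snull}+q\sum_{k\geq 1}a_{t-k}\nu_k$, and therefore
\[
\rho^{+(t)}-\rho^+=\eta\,e_{t-1}\mathbf 1_{\snull}+\frac{1-\eta}m\sum_{k\ge1}e_{t-k}\,\nu_k .
\]
The measure $\nu_k$ has mass $\P[T>k-1]$. The triangle inequality gives $d(t)\le\Delta(t)$, with equality when the supports are disjoint. Thus $\Delta$ is the distance to stationarity of a Markov chain, so it is nonincreasing and at most $1$.
\end{proof}

\subsection{Lemma \ref{lem:modulus}}\label{app:modulus}
\begin{proof}
We have $(1-z)D(z)=h_0-\sum_{j\ge1}(h_{j-1}-h_j)z^j$, where the differences are nonnegative and sum to $h_0>0$. So $D$ has no zero in $|z|<1$. Also $D$ is continuous on the closed disc and $D(1)=1$. By the minimum modulus principle and conjugation, it suffices to treat $z=e^{i\theta}$ with $0<\theta\le\pi$. Write
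\[
e^{i\theta/2}F_n(e^{i\theta})=\frac{\sin n\theta+i(1-\cos n\theta)}{2n\sin(\theta/2)}=X_n+iY_n .
\]
Then $Y_n\ge0$. If $X_n<0$, then $n\theta>\pi$, so the denominator is at least $2n\theta/\pi>2$. In that case $\sin^2n\theta\le2(1-\cos n\theta)$ gives $X_n^2\le Y_n$. All these points, and the origin, thus lie in the convex set $\{X+iY:Y\ge\min(X,0)^2\}$. It follows that
\[
e^{i\theta/2}D(e^{i\theta})=\big(X+\eta\cos\tfrac\theta2\big)+i\big(Y+\eta\sin\tfrac\theta2\big)
\]
for some $X+iY$ in this set. If $\theta\ge\pi/2$, the imaginary part is at least $\eta/\sqrt2$. If $X<-\eta/2$, it is at least $\eta^2/4$. In the remaining case the real part is at least $\eta/\sqrt2-\eta/2>\eta/5$.
\end{proof}

\subsection{Lemma \ref{lem:invert}}\label{app:invert}
\begin{proof}
Let $v=1/g$. Up to degree $n$, the series $zv'=-zg'/g^2$ agrees with $-g^{-2}\sum_{k\le n}kg_kz^k$. By Parseval's identity,
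\[
\sum_{k\le n}k^2|v_k|^2\le\beta^{-4}\sum_{1\le k\le n}k^2b_k^2 .
\]
Take $n=2^{j+1}-1$. Cauchy--Schwarz and the monotonicity of $b$ give
\[
\sum_{2^j\le k<2^{j+1}}|v_k|\le\beta^{-2}\,2^{-j/2}\sum_{i=0}^j2^{i/2}\,2^{i+1}b_{2^i}.
\]
Sum over $j\geq 0$ and use $\sum_i2^ib_{2^i}\le2\sum_kb_k\le4$. This yields $\sum_{k\ge1}|v_k|\le8\beta^{-2}/(1-2^{-1/2})<28\beta^{-2}$. Finally $|v_0|\le1/\beta\leq\beta^{-2}$.
\end{proof}

\subsection{Theorem \ref{thm:general}}\label{app:general}
\begin{proof}
\emph{Lower bound.} By \ref{app:reduce}, $\sum_jh_je_{t-1-j}=0$, so $\Delta(t)$ equals the total size of the negative terms of this sum. Since $e_{t-1-j}=-1$ for $j\ge t$,
\[
\Delta(t)\ge\sum_{j\ge t}h_j=(1-\eta)\E[(T-t)_+]/m=(1-\eta)\E[(1-t/T^*)_+].
\]

\emph{Truncated inverses.} Put $\delta=\eta^2/5$ and $K=116/\delta^2$. For $1\le\ell\le\infty$, let $D_\ell=\eta+(1-\eta)\sum_{n\le\ell}w_nF_n$. We claim that for $r\ge1$,
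\begin{equation}\label{eq:trunc}
\P[T^*>\ell]+\E[r^{T^*}-1;\,T^*\le\ell]\le\delta/2\quad\Longrightarrow\quad\|1/D_\ell\|_r\le K .
\end{equation}
Indeed, for $|z|\le1$ we have $|F_n(z)|\le1$ and $|F_n(rz)-F_n(z)|\le r^n-1$. So $g(z)=D_\ell(rz)$ is within $\delta/2$ of $D(z)$, and $|g|\ge\delta/2$ by Lemma~\ref{lem:modulus}. For $k\geq 1$, its coefficients are at most $b_k=\sum_{k<n\le\ell}w_nr^n/n$. This sequence is nonincreasing and has sum at most $1+\delta/2$. Lemma~\ref{lem:invert} proves \eqref{eq:trunc}.

Write $R=1/D=\sum_k R_kz^k$. Taking $\ell=\infty$ and $r=1$ gives $\|R\|_1\le K$. Since $R(1)=1$, we have $e_t=-\sum_{k>t}R_k$ for every integer $t$. Consequently
\begin{equation}\label{eq:conv}
2\Delta(t)\le\sum_{j+k\ge t}h_j|R_k| .
\end{equation}

\emph{Upper bound.} Let $\ell_0\geq 1$ be the least integer with $\P[T^*>\ell_0]\le\delta/4$, so that $\P[T^*\ge\ell_0]>\delta/4$. Set
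\[
\ell_i=2^i\ell_0,\qquad \varrho_i=e^{\delta/(8\ell_i)},\qquad R^{(i)}=1/D_{\ell_i}.
\]
As $e^{\delta/8}-1\le\delta/4$, \eqref{eq:trunc} gives $\|R^{(i)}\|_{\varrho_i}\le K$. From $R^{(i)}-R^{(i-1)}=-R^{(i)}R^{(i-1)}(D_{\ell_i}-D_{\ell_{i-1}})$ and $\varrho_i\le\varrho_{i-1}$ we obtain
\[
\|R^{(i)}-R^{(i-1)}\|_{\varrho_i}\le2K^2\,\P[\ell_{i-1}<T^*\le\ell_i].
\]
Likewise $\|R-R^{(i)}\|_1\le K^2\P[T^*>\ell_i]\to0$. Let $\Phi=\E[e^{-\delta t/(32T^*)}]$. Telescoping gives
\begin{align*}
\sum_{k\ge t/2}|R_k|
&\le Ke^{-\delta t/(16\ell_0)}+2K^2\sum_{i\ge1}\P[\ell_{i-1}<T^*\le\ell_i]\,e^{-\delta t/(16\ell_i)}\\
&\le(4K/\delta+2K^2)\,\Phi .
\end{align*}
For the first term we used $\P[T^*\ge\ell_0]>\delta/4$, and for the others $\ell_i<2T^*$ on the event shown. Also
\[
\sum_{j\ge t/2}h_j\le\P[T^*>t/2]\le e^{\delta/16}\Phi\le2\Phi .
\]
By \eqref{eq:conv}, $2\Delta(t)\le(2K+4K/\delta+2K^2)\Phi$, which is the upper bound in \eqref{eq:main}.

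\emph{Exponential moments.} Suppose $\E[e^{T^*/L}]\le2$ and put $r=e^{\delta/(2L)}$. By convexity, $r^{T^*}-1\le\frac\delta2(e^{T^*/L}-1)$. So \eqref{eq:trunc} applies with $\ell=\infty$, and $\|D\|_r\le2$. By \eqref{eq:conv}, $2\Delta(t)\le r^{-t}\|D\|_r\|R\|_r\le2Kr^{-t}$.
\end{proof}

\subsection{Lemma \ref{lem:zeros}}\label{app:zeros}
\begin{proof}
Let $B=\sum_{n\le H}\lambda_nB_n$ be a convex combination. For $H=2$ we have $B=1+\lambda_2z/2$ and $r_2=2$. For $H=3$, the reciprocals of the zeros solve $x^2+(\lambda_2/2+\lambda_3/3)x+\lambda_3/3=0$. Real solutions have modulus at most $1/2$, and nonreal ones have modulus $\sqrt{\lambda_3/3}$. So $r_3=\sqrt3$, and the claims hold in both cases.

Assume $H\ge4$ and put $M=2H-1\ge7$. Write $z=e^{2\zeta}$ with $\zeta=\sigma+i\varphi$ and $\sigma\geq 0$. Since $B$ has real coefficients and is positive on the positive axis, we may take $0<\varphi\le\pi/2$. For real $N\in[1,M]$ define
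\[
\tau=\tanh\sigma,\qquad A_N=\frac{e^{N\sigma}}{\cosh\sigma}\ge1+\tau,\qquad
W(N,\varphi)=\frac{e^{N\zeta}+N\sinh\zeta-\cosh\zeta}{\cosh\sigma}.
\]
Throughout, $y=N\varphi$. Then
\[
\Re W=A_N\cos y+(N\tau-1)\cos\varphi,\qquad \Im W=A_N\sin y+(N-\tau)\sin\varphi .
\]
Multiplying $n(z-1)B_n(z)=z^n+(n-1)z-n$ by $e^{-\zeta}$ gives
\begin{equation}\label{eq:BW}
(\tau\cos\varphi+i\sin\varphi)\,B(z)=\sum_{n\le H}\frac{\lambda_n}{2n}\,W(2n-1,\varphi).
\end{equation}

\emph{Step 1: a zero of $B_H$.} Take $N=M$ and consider the box $1.2\le M\sigma\le1.9$, $5\pi/4\le y\le3\pi/2$. In it, $\sigma<0.272$, $\cosh\sigma<1.04$, $1<M\tau\le1.9$ and $\varphi<\pi/4$. On its four sides:
\begin{itemize}
\item if $y=3\pi/2$, then $\Re W=(M\tau-1)\cos\varphi>0$;
\item if $y=5\pi/4$, then $\Re W\le-e^{1.2}/(1.04\sqrt2)+0.9<0$;
\item if $M\sigma=1.2$, then $\Im W\ge-e^{1.2}+(1-\frac{1.2}{49})\,7\sin\frac{5\pi}{28}>-3.33+3.63>0$;
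\item if $M\sigma=1.9$, then $\Im W\le6.4\sin y+y<0$, as this convex function is negative at both ends.
\end{itemize}
By the Poincar\'e--Miranda theorem, $W(M,\cdot)$ vanishes at an interior point $(\sigma,\varphi_*)$ of the box. Fix this $\sigma$ from now on, and put $y_*=M\varphi_*$ and $\Lambda_N=(N-\tau)/A_N$. The bounds on $\sigma$ give
\begin{equation}\label{eq:facts1}
\sigma<\pi/M,\qquad \sigma<\tfrac25\log2,\qquad \sigma(M-\tau)>1,\qquad (M^2+1)\tau<2M .
\end{equation}
The equation $W(M,\varphi_*)=0$ gives $\cot y_*=\frac{M\tau-1}{M-\tau}\cot\varphi_*$ and $\Lambda_M=|\sin y_*|/\sin\varphi_*$. Hence
\begin{equation}\label{eq:facts2}
0<M\cot y_*<\cot\varphi_*,\qquad \Lambda_M>\frac1{\sqrt2\sin\varphi_*}>1 .
\end{equation}

\emph{Step 2: the range $0<\varphi<\varphi_*$.} If $\varphi\le\pi/M$, then $\Im W>0$ for all $N\in[1,M]$. Suppose $\pi/M<\varphi<\varphi_*$, so that $\varphi>\sigma$ and $\tan\varphi>\tau$. We show that
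\[
U(N,\varphi):=\Im W-\Re W=A_N(\sin y-\cos y)+\big[(N-\tau)\sin\varphi-(N\tau-1)\cos\varphi\big]
\]
is positive for all $N\in[1,M]$. The bracket equals $(1-\tau)(\sin\varphi+\cos\varphi)>0$ at $N=1$ and increases with $N$. This settles $\pi/4\le y\le5\pi/4$. For the other values of $y$ we use
\begin{align*}
\partial_NU&=A_N\big[\varphi(\sin y+\cos y)+\sigma(\sin y-\cos y)\big]+\sin\varphi-\tau\cos\varphi,\\
\partial_\varphi U&=NA_N(\sin y+\cos y)+(N-\tau)\cos\varphi+(N\tau-1)\sin\varphi .
\end{align*}
Where $y<\pi/4$ we have $\partial_NU>0$, so $U(N,\varphi)\ge U(1,\varphi)=2(\sin\varphi-\tau\cos\varphi)>0$. Where $5\pi/4\le y\le3\pi/2$ we have $\sin y+\cos y\le-1$ and $\sin y\le\cos y$. Together with $A_N\ge1+\tau$, this makes both derivatives negative. So for $y>5\pi/4$, raising $N$ to $M$ and then $\varphi$ to $\varphi_*$ gives
\[
U(N,\varphi)\ge U(M,\varphi)>U(M,\varphi_*)=0 .
\]

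\emph{Step 3: the range $\varphi_*\le\varphi\le\pi/2$.} We show that $\Im W>0$, that is,
\begin{equation}\label{eq:goal}
\Lambda_N\sin\varphi>-\sin y ,
\end{equation}
except at $(M,\varphi_*)$, where equality holds. This is clear for $y\le\pi$. For fixed $y>\pi$, the admissible $N$ form an interval contained in $(2,M]$. By the product formula for the sine,
\[
\log\big(\Lambda_N\sin(y/N)\big)=\text{const}-N\sigma+\log\Big(1-\frac\tau N\Big)+\sum_{k\ge1}\log\Big(1-\frac{y^2}{k^2\pi^2N^2}\Big),
\]
which is strictly concave in $N$. So it suffices to check the endpoints of the interval. They are of three kinds.

(a) $\varphi=\pi/2$. The function $\Lambda_N$ is log-concave in $N$, and $\Lambda_M>1$. By the AM--GM inequality and \eqref{eq:facts1}, $\Lambda_2=\frac12(e^{-\sigma}+3e^{-3\sigma})\ge2e^{-5\sigma/2}>1$. So $\Lambda_N>1$ on $[2,M]$, which gives \eqref{eq:goal}.

(b) $\varphi=\varphi_*$ and $\pi<y\le y_*$. The ratio $-\sin(N\varphi_*)/\Lambda_N$ has logarithmic derivative $\varphi_*\cot y+\sigma-1/(N-\tau)$ in $N$. This derivative is decreasing, because $(N-\tau)\varphi_*>1$. It is positive at $N=M$ by \eqref{eq:facts1} and \eqref{eq:facts2}. So the ratio increases strictly to its value $\sin\varphi_*$ at $N=M$.

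(c) $N=M$ and $\varphi>\varphi_*$. We need $-\sin(M\varphi)/\sin\varphi<\Lambda_M$, and equality holds at $\varphi_*$. For $y_*\le y<2\pi$, the left side has logarithmic derivative $M\cot y-\cot\varphi$. This is negative at $\varphi_*$ by \eqref{eq:facts2}, and it is decreasing because $M\sin\varphi>1$. For $2\pi\le y\le3\pi$, the left side is nonpositive. For $y>3\pi$ we have $\varphi>2\varphi_*$, so $\sin\varphi\ge\sin2\varphi_*\ge\sqrt2\sin\varphi_*$, and \eqref{eq:facts2} applies.

\emph{Step 4: conclusion.} By \eqref{eq:BW} and Steps 2 and 3, no combination with $\lambda_H<1$ vanishes on the circle $|z|=e^{2\sigma}$. These combinations form a convex set containing $B_1\equiv1$. By the argument principle, none of them vanishes inside the circle. By Hurwitz's theorem, their limit $B_H$ has no zero in the open disc. It has a zero on the circle, so $r_H=e^{2\sigma}$. The bounds $r_H\ge e^{1/H}$ and $r_H^{H-1}<e^{1.9}<7$ follow from $1.2\le M\sigma\le1.9$.

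As $H\to\infty$, every limit point $u$ of $M(\sigma+i\varphi_*)$ satisfies $e^u+u-1=0$ and $5\pi/4\le\Im u\le3\pi/2$. The derivative $e^u+1$ has negative imaginary part on the convex strip $\pi<\Im u<2\pi$, so the solution in this strip is unique. Thus $H\log r_H=(M+1)\sigma\to\kappa$.
\end{proof}

\subsection{Theorem \ref{thm:worst}}\label{app:worst}
\begin{proof}
By \eqref{eq:e} and \eqref{eq:B}, the generating function of $(e_t)_{t\geq 0}$ is
\[
\mathcal E(z)=\frac{B(1)/B(z)-1}{1-z},\qquad 1\le B(1)\le2,
\]
and $h_j=0$ for $j\ge H$.

\emph{Part 3.} Outside the stated exception, $B\ne B_H$. By Lemma~\ref{lem:zeros}, $\mathcal E$ is then analytic in a disc of radius larger than $r_H$. Lemma~\ref{lem:reduce} gives the claim.

\emph{Part 2.} Let $B_H(z)=0$ with $|z|=r_H$. Put $v(k)=z^{H-k}$ for $1\le k\le H$, and $v(\snull)=1$. The equation $z^H+(H-1)z=H$ shows that $v$ is an eigenfunction of the perturbed chain with eigenvalue $1/z\neq 1$. So $\E_{\rho^+}[v]=0$ and $|\E[v(s_t)]|=r_H^{-t}$. Since $|v|\le r_H^{H-1}<7$, we get $r_H^{-t}\le14\,d(t)$.

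\emph{Part 1.} Suppose there is a sequence of instances $(H,B,t)$ along which $\Delta(t)r_H^t\to\infty$. Since $\Delta\le1$ and $r_H^H<49$, we have $t/H\to\infty$. We claim that, along a subsequence, there are radii $\varrho>r_H$ and a fixed $c>0$ such that
\begin{equation}\label{eq:claim}
\begin{gathered}
|B|\ge c\ \text{ on }|z|=\varrho,\\
\text{$B$ has at most $1/c$ zeros in $|z|<\varrho$, and $|B'|\ge cH$ at each of them.}
\end{gathered}
\end{equation}

First suppose $H$ is constant along a subsequence. We may assume that $B$ converges to a convex combination of $B_1,\dots,B_H$. A multiple root of $z^H+(H-1)z-H$ would satisfy $|z|^{H-1}=1-1/H<1$, so all zeros of $B_H$ are simple. By Lemma~\ref{lem:zeros}, the limit thus has only simple zeros in $|z|\le r_H$. Choose $\varrho>r_H$ so that it has no further zeros in $|z|\le\varrho$. Hurwitz's theorem gives \eqref{eq:claim}.

Now suppose $H\to\infty$, and write $z=e^{u/H}$. We treat high and low frequencies separately.

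\emph{High frequencies.} Let $H\ge8$, $0\le\Re u\le2$ and $40\le\Im u\le\pi H$. Use \eqref{eq:BW} with $\sigma+i\varphi=u/(2H)$. Then $\tau\le\sigma\le\min(\varphi/20,1/8)$ and $N\sigma\le2$. If $y\le\pi$, then $\sin y\geq 0$. If $y>\pi$, then
\[
A_N\le\min(e^{y/20},e^2)\le\frac{3y}{2\pi}\le\frac34N\sin\varphi .
\]
In both cases $\Im W\ge(N/4-\tau)\sin\varphi\ge\frac N8\sin\varphi$. Since $\tau\le\sin\varphi$, \eqref{eq:BW} gives $|B(z)|\ge1/32$. The same holds at the conjugate points.

\emph{Low frequencies.} We have $|B(e^{u/H})|\le1+e^{|u|}$. By Montel's theorem, we may assume that $B(e^{u/H})$ converges locally uniformly to an entire function $\Psi$, with $\Psi\ge1$ on the real axis. Let $\Psi_1$ be either the constant $1$ or the function $1+(e^{xu}-1)/(xu)$ for some $x\in(0,1]$. These are the limits of $B_1(e^{u/H})$ and $B_{\lceil xH\rceil}(e^{u/H})$. By Lemma~\ref{lem:zeros} and Hurwitz's theorem,
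\begin{equation}\label{eq:free}
(1-\gamma)\Psi+\gamma\Psi_1\ \text{ has no zero in }\Re u<\kappa,\qquad\text{for all }\gamma\in[0,1].
\end{equation}

We deduce that every zero $u_0$ of $\Psi$ with $\Re u_0=\kappa$ is simple. Suppose instead that $\Psi(u)\sim a(u-u_0)^k$ with $a\neq0$ and $k\ge2$. If $\Psi_1(u_0)\ne0$, Rouch\'e's theorem shows that as $\gamma\downarrow0$ the function in \eqref{eq:free} has zeros
\[
u_0+\gamma^{1/k}(\omega+o(1)),\qquad\text{one for each $\omega$ with }\omega^k=-\Psi_1(u_0)/a .
\]
Some such $\omega$ has negative real part, unless $k=2$ and $\Psi_1(u_0)/a>0$. So \eqref{eq:free} forces $\Psi_1(u_0)/a>0$ for every such $\Psi_1$. Taking $\Psi_1=1$ shows that $a$ is real. But $u_0$ is not real, so for small $x$ the other choice gives the nonreal value $\Psi_1(u_0)=2+xu_0/2+O(x^2)$. This is a contradiction.

Choose $x_0\in(\kappa,2)$ such that $\Psi$ has no zero with $\kappa<\Re u\le x_0$ and $|\Im u|\le41$. Put $\varrho=e^{x_0/H}$, which exceeds $r_H$ for large $H$. The high-frequency bound and locally uniform convergence bound $|B|$ from below on $|z|=\varrho$. The zeros of $B$ inside this circle have $0<\Re u<x_0$ and $|\Im u|<40$. They therefore approach the finitely many zeros of $\Psi$ with $\Re u=\kappa$ and $|\Im u|\le40$, all of which are simple. Since $zB'(z)/H\to\Psi'(u)$ locally uniformly, \eqref{eq:claim} follows.

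\emph{Moving the contour.} Below, implied constants depend only on $c$. At a zero $z_0$ of $B$ in $|z|<\varrho$, the residue of $\mathcal E$ is $B(1)/((1-z_0)B'(z_0))$. It is $O(1)$, because $|1-z_0|\ge r_H-1\ge1/H$. As $|z_0|\ge r_H$, for all $k\ge0$ we obtain
\[
e_k=I_k+O(r_H^{-k}),\qquad I_k=\frac1{2\pi i}\oint_{|z|=\varrho}\mathcal E(z)\,z^{-k-1}\,dz .
\]
On this circle $|\mathcal E(z)|=O(1/|1-z|)$. Parseval's identity gives
\[
\sum_{k\geq 0}|I_k|^2\varrho^{2k}=O\Big(\frac1{\varrho^2-1}\Big)=O(H).
\]
For $t\ge2H$, Cauchy--Schwarz, $\varrho>r_H$ and $r_H^H<49$ now give $\sum_{k=t-2H}^{t-1}|e_k|=O(Hr_H^{-t})$. Finally, $\Delta$ is nonincreasing and $h$ is a probability sequence on $\{0,\dots,H-1\}$, so
\[
H\Delta(t)\le\sum_{t'=t-H+1}^t\Delta(t')\le\sum_{k=t-2H}^{t-1}|e_k|=O(Hr_H^{-t}).
\]
This contradicts $\Delta(t)r_H^t\to\infty$. Since $d\le\Delta$, part 1 follows.
\end{proof}

\subsection{Proposition \ref{prop:slow}}\label{app:slow}
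\begin{proof}
Let $Z_i$ be the number of null steps before the $i$-th episode. The $Z_i$ are i.i.d., with mean $\mu$ and variance $V$. Let $k\ge1$ be an integer with $kV\le H^2/400$, and put $t_k=\lceil(k-\frac12)H+k\mu\rceil$. By Chebyshev's inequality, $|\sum_{i\le k}Z_i-k\mu|\le H/10$ with probability at least $3/4$. On this event the state at time $t_k$ is $t_k-(k-1)H-\sum_{i\le k}Z_i$, and it lies in a fixed subinterval of $[1,H]$ of length $H/5$. That interval has stationary mass at most $1/5+1/H\le1/4$. So the distance at time $t_k$ is at least $1/2$. By monotonicity, the same holds for all $t\le kH/2$.

In part 1, $\mu=\eta H/(1-\eta)\ge1$ and $V=\mu(1+\mu)\le3\eta^2H^2$, so we may take $k=\lfloor1/(1200\eta^2)\rfloor$. In part 2, $V\le1/4$, so we may take $k=\lfloor H^2/100\rfloor$.
\end{proof}

\end{document}
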